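# One-Point Newton Iterations for Monotone Systems: Global Convergence Is Possible Exactly under the Lipschitz Condition

Claude

*Autonomous unpublished manuscript*

Newton-PGSS and related methods compute each step from one residual and one Jacobian matrix, with no memory or line search. We determine when an iteration of this kind can converge globally on all solvable monotone systems. We consider all deterministic iterations that are invariant under translations and orthogonal changes of coordinates, in dimension at least two. For a prescribed concave modulus of continuity of the Jacobian, a globally convergent iteration exists if and only if the modulus is Lipschitz. In particular, none exists under a Hölder condition with exponent less than one. For a known Lipschitz constant $H$, we construct one from a shifted saddle point system. We also prove that the optimal number of steps for such iterations to reach residual $\varepsilon$ from an unknown distance $D$ is of order $HD^2/\varepsilon$. Finally, we show that Newton-PGSS with any fixed parameters can cycle, even when the Lipschitz constant is arbitrarily small.

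## 1. Introduction

We consider the nonlinear system

$$F(x)=0, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable and monotone, that is, $F'(x)+F'(x)^T$ is positive semidefinite for all $x$. Important examples have the saddle point Jacobian

$$F'(x)=\begin{pmatrix}A(x)&B(x)\\-B^T(x)&0\end{pmatrix}, \tag{2}$$

with $A(x)$ positive definite, possibly nonsymmetric, and $B(x)$ of full column rank.

Inexact Newton methods [2] apply a few steps of a linear iteration to the equation $F'(x_k)s=-F(x_k)$. Bai and Guo [3] used the Hermitian and skew-Hermitian splitting for this purpose. For (2), Xiao, Wu and Zhang [1] used the preconditioned generalized shift-splitting (PGSS) iteration [4] and worked under a Hölder condition. Their inner iteration converges unconditionally, but their nonlinear theorems are local or semilocal.

When the parameters and the number of inner steps are fixed, these methods have the form

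$$x_{k+1}=x_k+\Phi\big(F(x_k),F'(x_k)\big). \tag{3}$$

They are one-point iterations without memory in the sense of Traub [5]. We ask whether any choice of $\Phi$ gives global convergence on monotone systems, and whether a Hölder condition is enough. The question is analogous to the one McMullen [6] settled for purely iterative polynomial root finding.

For convex minimization, regularized Newton methods of the form (3) have global guarantees under both Lipschitz [7–9] and Hölder [10] conditions. Their proofs use the objective function, which a monotone system lacks. The globally convergent Newton methods for general monotone systems that we know use a line search and a projection [11], an extragradient step [12], or earlier iterates [13]. With memory, the optimal complexity under the Lipschitz condition is $(HD^2/\varepsilon)^{2/5}$ up to logarithms [14, 15].

For deterministic, orthogonally invariant iterations (3) and $n\ge2$, we prove the following.

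1. If a Lipschitz constant $H$ of $F'$ is known, one such iteration converges from every initial guess on every solvable monotone system (Theorem 1).
2. For every concave modulus of continuity that is not Lipschitz, no such iteration exists, however $\Phi$ is chosen (Theorem 2).
3. Under the Lipschitz condition, the optimal complexity of these iterations, with $D$ unknown, is of order $HD^2/\varepsilon$ (Theorem 3). They therefore cannot attain the rates of [14, 15].

Our method uses the transposed Jacobian. Theorem 4 shows that a broad family of methods without it, including Newton-PGSS, can cycle on strongly monotone systems.

Several ingredients come from earlier work. Tying a shift to the step length follows [7, 12], and part of our step is a Levenberg–Marquardt step. Directions combining $F$ and $F'^TF$ occur in consensus optimization [16], which was analyzed in [17] under nondegeneracy assumptions. Lemma 1 applies Glaeser's inequality [18], and Lemma 3 treats the iterates as an inexact proximal sequence [19]. The strategy of showing that a method either cycles on a regular polygon or is slow on a linear problem was used for the heavy-ball method in [20].

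Section 2 gives definitions and the key inequality. Section 3 introduces the method, and Section 4 proves its global convergence. Sections 5 and 6 establish the smoothness threshold and the optimal complexity. Section 7 contains the example for Newton-PGSS, and Section 8 concludes.

## 2. Preliminaries

All norms are Euclidean or the corresponding operator norms. The letters $c,C$ denote positive absolute constants, and $s\lesssim t$ means $s\le Ct$.

A *modulus* is a concave nondecreasing function $\mu:(0,\infty)\to(0,\infty)$ with $\mu(0+)=0$. Let $\mathcal M(\mu)$ be the class of monotone $C^1$ maps that have a zero and satisfy

$$\|F'(x)-F'(y)\|\le\mu(\|x-y\|).$$

We write $\mathcal M_H$ when $\mu(t)=Ht$. The Hölder condition corresponds to $\mu(t)=Ht^p$ with $0<p<1$.

**Definition 1.** A *one-point method* is an iteration (3) such that

$$\Phi(Uf,UJU^T)=U\Phi(f,J)$$

for every orthogonal matrix $U$. It is *globally convergent* on a class if its iterates converge to a zero for every $F$ in the class and every $x_0$.

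The map $\Phi$ may depend on the class. It need not be continuous, and its computational cost is unrestricted.

For $F\in\mathcal M_H$, we shall often use

$$\|F(x+s)-F(x)-F'(x)s\|\le\tfrac H2\|s\|^2. \tag{4}$$

Monotonicity gives a further bound on the transposed Jacobian.

**Lemma 1.** *If $F\in\mathcal M_H$, then for all $x,b$ and $t\in[0,1]$,*

$$\big\|(F'(x+tb)-F'(x))^Tb\big\|^2\le4H\|b\|\,\langle F(x+b)-F(x),b\rangle. \tag{5}$$

*Proof.* Let $b\ne0$ and $\psi(x)=\langle F(x+tb)-F(x),b\rangle$. By monotonicity,

$$0\le\psi(x)\le\langle F(x+b)-F(x),b\rangle.$$

The gradient $\nabla\psi(x)=(F'(x+tb)-F'(x))^Tb$ is Lipschitz with constant $L=2H\|b\|$. Hence

$$0\le\psi\big(x-\nabla\psi(x)/L\big)\le\psi(x)-\|\nabla\psi(x)\|^2/(2L),$$

which gives (5). ∎

## 3. The Augmented Shifted Newton Method

Let $f=F(x)\neq0$ and $J=F'(x)$. For $\lambda>0$, consider the shifted saddle point system

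$$\begin{pmatrix}\lambda I&J^T\\-J&\lambda I\end{pmatrix}\begin{pmatrix}a\\b\end{pmatrix}=\begin{pmatrix}0\\f\end{pmatrix}. \tag{6}$$

Its solution is

$$a=-J^T(\lambda^2I+JJ^T)^{-1}f,\qquad b=\lambda(\lambda^2I+JJ^T)^{-1}f.$$

The vector $a$ is the Levenberg–Marquardt step, so

$$\|a\|^2+\|b\|^2=\min_s\big\{\|s\|^2+\lambda^{-2}\|f+Js\|^2\big\}. \tag{7}$$

Our step is $a-b$. If $J$ is skew-symmetric, it equals the shifted Newton step $-(\lambda I+J)^{-1}f$.

To select the shift, let $\sigma_i$ be the singular values of $J$, and let $f_i$ be the coordinates of $f$ in a basis of left singular vectors. Put

$$r(x;\lambda)^2=\|b\|^2+\tfrac12\|a\|^2=\sum_i f_i^2\,\frac{\lambda^2+\sigma_i^2/2}{(\lambda^2+\sigma_i^2)^2}.$$

Differentiation shows that $r(x;\lambda)$ decreases strictly to zero as $\lambda$ increases. Fix any $\bar r>0$ and define

$$h(r)=\frac1{100}\Big(1+\frac16\Big|\log\frac r{\bar r}\Big|\Big)^{-3},\qquad\Lambda(r)=\frac{Hr}{h(r)}.$$

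For $0<s\le r$, we have

$$\Big(\frac rs\Big)^{1/2}\le\frac{\Lambda(r)}{\Lambda(s)}\le\Big(\frac rs\Big)^{3/2}. \tag{8}$$

Also, $\sqrt{h(r)}/r$ is decreasing and has integral $12/5$ over $(0,\infty)$.

The continuous function $\lambda-\Lambda(r(x;\lambda))$ is strictly increasing, negative near zero and positive for large $\lambda$. It therefore has exactly one root.

**Algorithm 1: ASN (augmented shifted Newton method).**

> (1) Choose $x_0$ and $\bar r>0$.
>
> (2) For $k=0,1,\dots$, while $F(x_k)\ne0$, do:
>
> (2.1) Find the root $\lambda_k$ of $\lambda=\Lambda(r(x_k;\lambda))$. Let $(a_k,b_k)$ be the corresponding solution of (6), and put $r_k=r(x_k;\lambda_k)$.
>
> (2.2) Set $y_k=x_k+a_k$ and $x_{k+1}=y_k-b_k$.

At a zero of $F$, we put $a_k=b_k=0$ and $r_k=\lambda_k=\Lambda(0)=0$. As in trust region methods, step (2.1) solves a scalar equation and requires no further evaluation of $F$ or $F'$. Thus ASN is a one-point method. By (4) and (6),

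$$\|F(y_k)-\lambda_kb_k\|\le\tfrac H2\|a_k\|^2,\qquad\|F(y_k)\|\le2r_k\Lambda(r_k). \tag{9}$$

## 4. Global Convergence of the ASN Method

**Assumption 1.** The map $F$ belongs to $\mathcal M_H$, Algorithm 1 uses this $H$, and $x_*$ is any zero of $F$.

In the next two lemmas, we consider a step with $F(x_k)\neq0$. We omit the index $k$ and write $+$ for $k+1$. Define

$$z=b_+-b,\qquad u=z+a_+,\qquad\Delta=r-r_+,$$

$$\delta=\langle F(x_++b_+)-F(x_+),b_+\rangle\ge0.$$

**Lemma 2.** *Under Assumption 1, $r_+\le r$. If $r_+\ge r/2$, then*

$$0\le\lambda-\lambda_+\lesssim\lambda_+\Delta/r,\qquad\|a\|^2+\|a_+\|^2+\|u\|^2+\delta/\lambda_+\lesssim r\Delta. \tag{10}$$

*Proof.* We may assume $F(x_+)\ne0$. First let $\lambda_+>0$ be an arbitrary trial shift, and define $a_+,b_+,r_+,z,u,\delta$ using it. Put

$$E=\tfrac12\|a\|^2+\tfrac12\|a_+\|^2+\|u\|^2.$$

The Cauchy–Schwarz inequality gives $\|z\|^2\le3E$ and $\|a+z\|^2\le5E$.

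Since $x_++b_+=x+a+z$, equations (4) and (6) give

$$F(x_++b_+)=\lambda b+Jz+e,\qquad\|e\|\le\tfrac H2\|a+z\|^2. \tag{11}$$

Compare both $J$ and $J_+$ with $F'(x_++b_+)$. The Lipschitz condition and Lemma 1 yield

$$J^Tb_+=-\lambda_+a_++g,\qquad\|g\|\le H\|a+z\|\|b_+\|+2\sqrt{H\|b_+\|\delta}.$$

By (6), $\langle F(x_+),b_+\rangle=\lambda_+(\|a_+\|^2+\|b_+\|^2)$. We also have the identity

$$\|a_+\|^2+\|b_+\|^2+\langle z,a_+\rangle-\langle b,b_+\rangle=\tfrac12(r_+^2-r^2+E).$$

Taking the inner product of (11) with $b_+$ therefore gives

$$\tfrac{\lambda_+}2(r_+^2-r^2+E)+\delta=(\lambda-\lambda_+)\langle b,b_+\rangle+\langle z,g\rangle+\langle e,b_+\rangle.$$

The sum of the last two terms is at most

$$\tfrac\delta2+H\|b_+\|\Big(2\|z\|^2+\|z\|\|a+z\|+\tfrac12\|a+z\|^2\Big)\le\tfrac\delta2+13H\|b_+\|E.$$

Consequently, whenever $52H\|b_+\|\le\lambda_+$,

$$r_+^2-r^2+\tfrac12E+\delta/\lambda_+\le2(\lambda/\lambda_+-1)\langle b,b_+\rangle. \tag{12}$$

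Take the trial shift $\lambda_+=\lambda$. Since $x_++b=x+a$, two applications of (4) give

$$\|F(x_+)+J_+b\|\le\lambda r+Hr^2\le1.01\lambda r.$$

Using $s=b$ in (7) at $x_+$, we get $\|b_+\|\le1.5r$. As $\lambda\ge100Hr$, inequality (12) applies and gives $r(x_+;\lambda)\le r$. Thus $\lambda-\Lambda(r(x_+;\lambda))\ge0$. The shift selected by Algorithm 1 therefore satisfies $\lambda_+\le\lambda$, and hence $r_+\le r$.

For this selected shift, $\lambda_+\ge100H\|b_+\|$, so (12) applies again. If $r_+\ge r/2$, the first bound in (10) follows from (8), and the second follows from (12). ∎

We next control the distance to the solution. Put

$$W_k=\big(\|y_k-x_*\|^2+r_k^2\big)^{1/2}.$$

**Lemma 3.** *Under Assumption 1,*

$$W_+^2+\tfrac14r^2\le W^2+C\Delta\Big(W+\frac{\sqrt{h(r)}}{r}W^2\Big). \tag{13}$$

*Proof.* We have

$$y_+-y=a_+-b=u-b_+,\qquad\|y_+-y\|\le3r.$$

If $r_+<r/2$, this gives $W_+^2+r^2/4-W^2\lesssim rW\lesssim\Delta W$, as required.

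Suppose that $r_+\ge r/2$. Write

$$h=h(r),\qquad\eta=\sqrt{r\Delta},\qquad d=y_+-x_*,\qquad\Gamma^2=rW+\sqrt h\,W^2.$$

Then $\|d\|\le4W$, $\Delta\le\eta\le r$, and $Hr=h\lambda\lesssim h\lambda_+$. By Lemma 2, the quantities $\|a\|$, $\|a_+\|$, $\|u\|$, $\|z\|$ and $\sqrt{\delta/\lambda_+}$ are all $O(\eta)$. We claim that

$$\langle u,d\rangle\lesssim\eta\Gamma+\Delta W. \tag{14}$$

If $\eta=0$, then $u=0$, so assume $\eta>0$.

*Step 1: an equation for $u$.* Let

$$\bar J=\int_0^1F'(x_++tb_+)\,dt,\qquad S=\tfrac12(\bar J+\bar J^T).$$

The matrix $S$ is positive semidefinite, and $\langle Sb_+,b_+\rangle=\delta$. Both $J$ and $J_+$ differ from $\bar J$ by $O(Hr)$. From (6), (11) and Lemma 1, respectively,

$$\begin{aligned}
\lambda_+b_+&=F(x_+)+\bar Ja_++O(Hr\eta),\\
F(x_+)+\bar Jb_+&=\lambda b+\bar Jz+O(Hr\eta),\\
\lambda_+a_+&=-\bar J^Tb_++O(\sqrt{Hr\delta}).
\end{aligned}$$

Adding these equations and using (10), we obtain

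$$\lambda_+u=\bar Ju-2Sb_++O\big(\lambda_+(\sqrt h\,\eta+\Delta)\big). \tag{15}$$

The inner product of (15) with $u$ gives

$$\langle Su,u\rangle\le C\lambda_+\eta^2+2\sqrt{\delta\langle Su,u\rangle}.$$

Hence $\langle Su,u\rangle\lesssim\lambda_+\eta^2$.

*Step 2: comparison with $x_*$.* Let $\ell=\min\{W,r/\sqrt h\}$ and $\|v\|\lesssim\ell$. By (9) and the Lipschitz condition,

$$F(y_+-v)=F(y_+)-\bar Jv+O\big(H(r+\|v\|)\|v\|\big)=-\bar Jv+O(\lambda_+r).$$

Monotonicity gives $\langle F(y_+-v),d-v\rangle\ge0$, so

$$\langle\bar Jv,d\rangle\le\langle Sv,v\rangle+C\lambda_+rW. \tag{16}$$

The choice $v=\ell d/(2W)$ yields

$$\langle Sd,d\rangle\lesssim\lambda_+rW^2/\ell\le\lambda_+\Gamma^2.$$

It follows that $|\langle Sb_+,d\rangle|\le\sqrt{\delta\langle Sd,d\rangle}\lesssim\lambda_+\eta\Gamma$.

Since $rW/\Gamma\le\ell$, we may also take $v=rWu/(\Gamma\eta)$ in (16). This gives

$$\langle\bar Ju,d\rangle\lesssim\lambda_+\eta\,(rW/\Gamma+\Gamma)\lesssim\lambda_+\eta\Gamma.$$

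The inner product of (15) with $d$ now proves (14), because $\sqrt h\,W\le\Gamma$.

*Step 3: the distance estimate.* We use the identity

$$\|d\|^2=\|y-x_*\|^2-\|a_+-b\|^2+2\langle u-b_+,d\rangle.$$

By (9) and $\langle F(y_+),d\rangle\ge0$,

$$-\langle b_+,d\rangle\lesssim H\eta^2W/\lambda_+\lesssim\Delta W.$$

Moreover,

$$\|a_+-b\|^2\ge\tfrac12\|b\|^2-\|a_+\|^2\ge\tfrac12r^2-Cr\Delta.$$

Together with (14) and $r_+\le r\le W$, these bounds give

$$W_+^2+\tfrac12r^2\le W^2+C\eta\Gamma+C\Delta W.$$

Finally, $C\eta\Gamma\le r^2/4+C^2\Gamma^2\Delta/r$, which proves (13). ∎

**Theorem 1.** *Under Assumption 1, let $x_0$ be arbitrary and $D=\|x_0-x_*\|$. The ASN iterates converge to a zero $x_\infty$ of $F$, and*

$$\|x_k-x_*\|\le CD,\qquad r_k\le\frac{CD}{\sqrt{k+1}}. \tag{17}$$

*In particular, $\|F(y_k)\|=O(k^{-1}\log^3k)$. If $F'(x_\infty)$ is nonsingular, then the errors $\varepsilon_k=\|x_k-x_\infty\|$ satisfy $\varepsilon_{k+1}=O(\varepsilon_k^2|\log\varepsilon_k|^3)$.*

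*Proof.* Use $s=x_*-x_0$ in (7). By (4) and $\lambda_0\ge100Hr_0$,

$$r_0^2\le D^2+D^4/(200r_0)^2,$$

unless $r_0=0$. Thus $r_0\le2D$ and $W_0\lesssim D$.

Put $\Delta_k=r_k-r_{k+1}$ and $\gamma_k=\Delta_k\sqrt{h(r_k)}/r_k$, with $\gamma_k=0$ if $r_k=0$. Since $r_k$ is nonincreasing,

$$\sum_k\Delta_k\le r_0,\qquad\sum_k\gamma_k\le\int_0^\infty\frac{\sqrt{h(r)}}r\,dr=\frac{12}5.$$

Lemma 3 gives $W_{k+1}\le(1+C\gamma_k)W_k+C\Delta_k$. Hence $W_k\lesssim D$ for all $k$. Summing (13) then gives $\sum_kr_k^2\lesssim D^2$. These two bounds prove (17), and the residual bound follows from (9).

The sequence $x_k$ has a cluster point $x_\infty$. It is a zero, because $y_k-x_k\to0$ and $F(y_k)\to0$. The method has no memory, so (17) applies with any $x_j$ as initial guess and $x_*=x_\infty$. Thus

$$\|x_k-x_\infty\|\le C\|x_j-x_\infty\|\quad\text{for }k\ge j,$$

and the whole sequence converges.

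In the same way, $r_k\le2\varepsilon_k$. If $F'(x_\infty)$ is nonsingular, then (6) gives

$$b_k=O(\lambda_k\varepsilon_k),\qquad a_k=-J_k^{-1}F(x_k)+\lambda_kJ_k^{-1}b_k.$$

Comparison with the Newton step yields $\varepsilon_{k+1}=O(\varepsilon_k^2+\varepsilon_k\Lambda(2\varepsilon_k))$. ∎

*Remark 1.* The constants in (17) do not depend on $n$, $\bar r$, $\|F'\|$ or $\|F'^{-1}\|$. For (2), they are independent of the coercivity constant of $A$ and the smallest singular value of $B$.

## 5. Failure of All One-Point Methods under the Hölder Condition

We identify $\mathbb R^2$ with $\mathbb C$, and a complex number with multiplication by that number. Our aim is to prescribe a misleading Jacobian at the vertices of a polygon while preserving monotonicity.

Define

$$\phi(z)=\big((1+z_1^2)^2+(1+z_2^2)^2\big)^{1/4}.$$

This is the $\ell^4$ norm of $(\sqrt{1+z_1^2},\sqrt{1+z_2^2})$, so its Hessian is positive definite. Differentiation gives

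$$\phi_{11}=\phi^{-3}+3z_1^2(1+z_2^2)^2\phi^{-7},$$

and the symmetric formula for $\phi_{22}$. Bounding the Hessian by its trace, and using that $\phi^4$ is a quartic polynomial comparable to $(1+|z|)^4$, we obtain

$$\|\nabla^2\phi(z)\|\lesssim\frac{1+z_1^2}{(1+|z|)^3},\qquad\|\nabla^k\phi(z)\|\lesssim(1+|z|)^{1-k}\quad(1\le k\le4). \tag{18}$$

Let $\tilde\phi=g\circ\phi$, where $g$ is a fixed smooth convex function with $g'=0$ below $3^{1/4}$ and $g'=1$ above $4^{1/4}$. Then $\tilde\phi$ is convex, constant near zero, and satisfies (18). Its Hessian equals that of $\phi$ for $|z|\ge1$.

Let $N\ge3$, $R>0$, $\theta>0$ and $0<w\le R/N$. Put $x_j=Re^{2\pi ij/N}$. Define

$$Q_0(x)=\theta w\,\nabla\phi\big((x-x_0)/w\big),$$

or the same expression with $\tilde\phi$. Its *rotated copies* are $Q_j(x)=e^{2\pi ij/N}Q_0(e^{-2\pi ij/N}x)$ for $0\le j<N$. All these maps are monotone.

**Lemma 4.** *Let $x_{j(x)}$ be a vertex nearest to $x$. For either choice of $Q_0$,*

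$$\sum_j|Q_j(x)|\lesssim\theta wN,\qquad\sum_{j\ne j(x)}\|Q_j'(x)\|\lesssim\frac{\theta wN}R,$$

$$\sum_j\|Q_j^{(k)}(x)\|\lesssim\theta w^{1-k}\quad(k=1,2,3).$$

*Proof.* The first bound follows from (18). Number the vertices so that $j(x)=0$ and $|j|\le N/2$, and put $t=\big||x|-R\big|$. Then $z=x-x_j$ satisfies

$$|z|\ge\max\{t,\,|x_j-x_0|/2\}\ge\max\{t,\,2|j|R/N\}.$$

Its component along $x_j$ is $z_1=(|x|^2-R^2-|z|^2)/(2R)$. If $|x|\le2R$, then $|z_1|\lesssim t+|z|^2/R$, and (18) gives

$$\|Q_j'(x)\|\lesssim\theta w\left(\frac{(w+t)^2}{(w+t+|j|R/N)^3}+\frac1R\right).$$

If $|x|>2R$, then $\|Q_j'(x)\|\lesssim\theta w/R$. Summation over $j\ne0$ proves the second bound, and hence the third for $k=1$. For $k=2,3$, sum the estimate $\|Q_j^{(k)}(x)\|\lesssim\theta w(w+|j|w)^{-k}$. ∎

Let $\chi$ be a fixed smooth radial cutoff with values in $[0,1]$, equal to one on the unit disc and zero outside the disc of radius two. Put $\chi_j(x)=\chi((x-x_j)/w)$ and $\mathbb B_j=\{x:|x-x_j|\le2w\}$.

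**Lemma 5.** *There are absolute constants $c_0,C_0>0$ with the following property. Suppose that $\kappa\in\mathbb C$, $\operatorname{Re}\kappa>0$, $\omega\ge0$, $\sigma\ge|\kappa|+\omega$, and*

$$w=c_0\,\frac{R\operatorname{Re}\kappa}{N\sigma}. \tag{19}$$

*Then there is a smooth monotone map $F:\mathbb C\to\mathbb C$ such that $F(0)=0$, $F(x_j)=\kappa x_j$, $F'(x_j)=i\omega$, and*

$$\|F'(x)-F'(y)\|\le C_0\sigma\min\{1,|x-y|/w\}. \tag{20}$$

*Proof.* Use $\tilde\phi$ and $\theta=C_1\sigma$. We choose $C_1$ below and then take $c_0$ sufficiently small. In particular, the discs $\mathbb B_j$ are disjoint and avoid zero, since $w\le c_0R/N$. Set

$$P=\sum_jQ_j,\qquad\kappa'=\kappa-P(x_0)/R,\qquad G(x)=\kappa'x+P(x).$$

By Lemma 4 and (19), $|\kappa'-\kappa|\le\frac12\operatorname{Re}\kappa$ once $c_0C_1$ is small. Hence $G$ and each $G_j=G-Q_j$ are monotone. The same lemma gives $\|G_j'\|\le2\sigma$ on $\mathbb B_j$. By rotational symmetry, $G(0)=0$ and $G_j(x_j)=G(x_j)=\kappa x_j$.

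Let $T_j(x)=\kappa x_j+i\omega(x-x_j)$ and define

$$F=G+\sum_j\chi_j(T_j-G_j).$$

This map equals $T_j$ near $x_j$. On $\mathbb B_j$,

$$F'=Q_j'+\chi_jT_j'+(1-\chi_j)G_j'+(T_j-G_j)\nabla\chi_j^T.$$

The first three terms have positive semidefinite symmetric parts. The last vanishes unless $w\le|x-x_j|\le2w$. Since $|T_j-G_j|\le6\sigma w$, its norm is at most $C_2\sigma$, where $C_2$ depends only on $\chi$. On this annulus, $Q_j'\succeq c_1\theta I$, where $c_1>0$ depends only on $\phi$.

The choice $C_1=C_2/c_1$ therefore makes $F$ monotone. Lemma 4 also gives $\|F'\|\lesssim\sigma$ and $\|F''\|\lesssim\sigma/w$, which imply (20). ∎

Two consequences of Definition 1 will be used in this section and the next.

First, planar examples suffice for every $n\ge2$. Extend a planar map by $(x,x')\mapsto(F(x),x')$ and start with $x'=0$. Invariance under $x'\mapsto-x'$ keeps all iterates in the plane, where they follow a planar one-point method.

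Second, rotations commute with $i\omega$. For $f\ne0$, a planar one-point method thus satisfies

$$\Phi(f,i\omega)=-\zeta(|f|,\omega)\,f \tag{21}$$

for some complex-valued function $\zeta$. Invariance under reflections makes $\zeta(|f|,0)$ real.

**Theorem 2.** *Let $n\ge2$, and let $\mu$ be a modulus. There is a one-point method that is globally convergent on $\mathcal M(\mu)$ if and only if*

$$\sup_{t>0}\mu(t)/t<\infty.$$

*If this condition fails, every one-point method has some $F\in\mathcal M(\mu)$ and $x_0$ for which $\|F(x_k)\|=1$ for all $k$.*

*Proof.* Sufficiency follows from Theorem 1. Suppose that the supremum is infinite. By concavity, $\mu(w)/w\to\infty$ as $w\to0$, and

$$\mu(t)\ge\mu(w)\min\{1,t/w\}. \tag{22}$$

Let $\zeta=\zeta(1,0)$.

If $\zeta\le0$, take a smooth nondecreasing function $\psi$ equal to zero on $(-\infty,0]$ and one on $[1,\infty)$. For large $L$, the map $F(x)=\psi(\operatorname{Re}x/L)$ belongs to $\mathcal M(\mu)$. The iterates starting at $L$ remain in the half-plane where $F=1$ and $F'=0$.

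If $\zeta>0$, apply Lemma 5 with

$$\kappa=(1-e^{2\pi i/N})/\zeta,\qquad R=1/|\kappa|,\qquad\omega=0,\qquad\sigma=|\kappa|.$$

Then $|F(x_j)|=1$ and $F'(x_j)=0$. The method sends $x_j$ to $x_j-\zeta\kappa x_j=x_{j+1}$, so it cycles.

Here $R\operatorname{Re}\kappa=\sin(\pi/N)$ and $\sigma=2\sin(\pi/N)/\zeta$. Thus $w=c_0\zeta/(2N)\to0$, while $\sigma/w$ remains bounded. For large $N$, we have $C_0\sigma\le\mu(w)$. Equations (20) and (22) give $F\in\mathcal M(\mu)$. ∎

*Remark 2.* These examples have singular Jacobians along the orbit. Theorem 2 does not cover methods that are required to work only when every Jacobian is nonsingular.

## 6. Optimal Complexity of One-Point Methods

Call a one-point method *$\varepsilon$-reliable* on $\mathcal M_H$ if, for every $F\in\mathcal M_H$ and every $x_0$, some iterate satisfies $\|F(x_k)\|\le\varepsilon$. Every globally convergent method has this property.

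**Theorem 3.** *Let $n\ge2$ and $H,\varepsilon>0$.*

*(i) There is a one-point method, depending on $H$ and $\varepsilon$, that reaches $\|F(x_k)\|\le\varepsilon$ within $1+CHD^2/\varepsilon$ steps for every $F\in\mathcal M_H$. Here $D$ is the initial distance to the zero set.*

*(ii) For every one-point method that is $\varepsilon$-reliable on $\mathcal M_H$ and every $D>0$, there is a linear monotone system with initial distance $D$ on which it needs at least $cHD^2/\varepsilon$ steps.*

*Proof.* For (i), use ASN with $\bar r=\sqrt{\varepsilon/(200H)}$, except that $x_{k+1}=y_k$ when $r_k\le\bar r$. By (17), this first happens at some $k\lesssim D^2/\bar r^2$. Then (9) gives

$$\|F(x_{k+1})\|\le2\bar r\Lambda(\bar r)=\varepsilon.$$

For (ii), consider the map $x\mapsto i\omega x$ with $\omega>0$. We show that a step from residual norm $\rho>\varepsilon$ reduces that norm by at most $C\omega^2/H$.

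By (21), the new norm is $\rho|1-i\omega\zeta|$, where $\zeta=\zeta(\rho,\omega)$. Suppose that it is less than $\rho$. Write $\zeta=|\zeta|e^{-i\vartheta}$ and $\tau=\sin\vartheta$. The identity

$$|1-i\omega\zeta|^2=1-2\omega|\zeta|\tau+\omega^2|\zeta|^2$$

shows that $0<\omega|\zeta|<2\tau$. Set

$$N=\Big\lceil\frac{4\pi}{\omega|\zeta|}\Big\rceil,\qquad\kappa=\frac{1-e^{2\pi i/N}}\zeta,\qquad R=\frac\rho{|\kappa|},\qquad\sigma=2\omega.$$

Then $|\kappa|\le\omega/2$, $\pi/N\le\tau/2$ and $N\le8\pi/(\omega|\zeta|)$. Moreover,

$$R\operatorname{Re}\kappa=\rho\sin(\vartheta+\pi/N)\ge\rho\tau/2.$$

Lemma 5 therefore applies, with $w\ge c\rho\tau|\zeta|$. On the resulting map, the method cycles through the vertices with residual norm $\rho>\varepsilon$.

By reliability, this map does not belong to $\mathcal M_H$. Hence $C_0\sigma/w>H$, which gives $\rho\tau|\zeta|\lesssim\omega/H$. Consequently,

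$$\rho|1-i\omega\zeta|\ge\rho\operatorname{Re}(1-i\omega\zeta)=\rho-\omega\rho\tau|\zeta|\ge\rho-C\omega^2/H.$$

Finally, take $\omega=2\varepsilon/D$ and $|x_0|=D$. Reducing the residual from $2\varepsilon$ to $\varepsilon$ requires at least $H\varepsilon/(C\omega^2)=HD^2/(4C\varepsilon)$ steps. ∎

*Remark 3.* The linear example does not depend on $H$. Letting $H\to\infty$ shows that no single one-point method converges globally on all the classes $\mathcal M_H$. Knowledge of a Lipschitz bound in Theorem 1 is therefore necessary.

## 7. An Example for the Newton-PGSS Method

Let $\Omega=\operatorname{diag}(\alpha I,\beta I)$ with $\alpha,\beta>0$. Starting from $s_0=0$, Newton-PGSS performs $l$ inner steps

$$(\Omega+J)s_{j+1}=(\Omega-J)s_j-2f$$

and takes $\Phi(f,J)=s_l$. Suppose that $\|f\|=1$, that the second block of $f$ vanishes, and that $Jf=tf$ with $t>0$. Then

$$\Phi(f,J)=-\zeta(t)f,\qquad\lim_{t\downarrow0}\zeta(t)=\zeta_0\in(0,\infty), \tag{23}$$

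where $\zeta(t)=t^{-1}\big(1-(\frac{\alpha-t}{\alpha+t})^l\big)$ and $\zeta_0=2l/\alpha$. The regularized Newton steps of [7–9] also have the form (23), with real $\zeta(t)$, when $f$ is a unit eigenvector.

**Theorem 4.** *Suppose that a planar iteration (3) satisfies (23), with real $\zeta(t)$, whenever $\|f\|=1$ and $Jf=tf$ with small $t>0$. Let $H>0$ and $0<\nu<(\sqrt5-1)/2$. There is a strongly monotone $F\in\mathcal M_H$, with $F''$ being $\nu$-Hölder with constant $H$, on which the iteration has a periodic orbit of residual norm one.*

*For any fixed $\alpha,\beta>0$ and $l\ge1$, Newton-PGSS has such an orbit on a system of the form (2) with the same smoothness bounds.*

*Proof.* Constants in this proof may depend on $\zeta_0$, and limits refer to $N\to\infty$. Put $q=1+\nu$. Since $q^2<q+1$, we can choose

$$\frac q{q+1}<e_1<e_2<e_3<\frac1q.$$

Set $K=N^{-e_1}$, $\theta=N^{e_2-2}$, $w=N^{-e_3}$ and $\ell=N^{-1/(q+1)}$. Then

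$$K\ell,\ N\theta w,\ \theta=o(N^{-1}),\qquad\frac1{KN^2}=o(\theta),\qquad\frac w\ell,\ \frac K{\ell^q},\ \frac1{Nw^q}\to0. \tag{24}$$

Let $t=2^{-3/4}\theta$, $\kappa=(1-e^{2\pi i/N})/\zeta(t)$ and $R=1/|\kappa|$. Thus $R$ is of order $N$, and $\operatorname{Re}\kappa$ is positive and of order $N^{-2}$. Define $Q_j$ using $\phi$, so that $Q_0'(x_0)=tI$.

Fix a smooth nondecreasing function $\gamma$ that vanishes below $-2$, is constant above $2$, and has derivative one on $[-1,1]$. With $\hat x=x/|x|$, put

$$V(x)=K\ell\,\gamma\big((|x|-R)/\ell\big)\hat x.$$

This map vanishes near zero, and

$$V'=K\gamma'\hat x\hat x^T+\frac{K\ell\gamma}{|x|}(I-\hat x\hat x^T)\succeq0.$$

Define

$$P=V+\sum_jQ_j,\qquad\kappa'=\kappa-P(x_0)/R,\qquad G(x)=\kappa'x+P(x).$$

By Lemma 4 and (24), $\kappa'=\kappa+o(N^{-2})$, so $\operatorname{Re}\kappa'>0$.

The unit vector $f=G(x_0)=\kappa x_0$ satisfies $\langle f,\hat x_0\rangle=\sin(\pi/N)$. Thus $if=\pm\hat x_0+O(N^{-1})$, and Lemma 4 gives

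$$p:=tf-G'(x_0)f=-\kappa'f-V'(x_0)f-\sum_{j\ne0}Q_j'(x_0)f=O(N^{-1})\hat x_0+o(\theta),$$

where the coefficient of $\hat x_0$ is real. Let $F$ be the sum of $G$ and the $N$ rotated copies of $\chi_0(x)\langle x-x_0,f\rangle p$. Then

$$F(0)=0,\qquad F(x_j)=\kappa x_j,\qquad F'(x_j)F(x_j)=tF(x_j).$$

By (23), the iteration cycles through the vertices.

On $\mathbb B_0$, we have $Q_0'\succeq c\theta I$ and $\hat x=\hat x_0+O(N^{-1})$. For large $N$, (24) therefore gives

$$\begin{aligned}
\langle F'v,v\rangle&\ge\big(\operatorname{Re}\kappa'+c\theta-o(\theta)\big)|v|^2+K\langle v,\hat x\rangle^2-CN^{-1}|\langle v,\hat x\rangle||v|\\
&\ge\operatorname{Re}\kappa'\,|v|^2.
\end{aligned}$$

The same holds on every $\mathbb B_j$, and $F=G$ elsewhere. Hence $F$ is strongly monotone.

By Lemma 4, the second and third derivatives of $F-V$ are $O(1/(Nw))$ and $O(1/(Nw^2))$. Those of $V$ are $O(K/\ell)$ and $O(K/\ell^2)$. Interpolation bounds both the supremum norm and the $\nu$-Hölder seminorm of $F''$ by

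$$O\big(1/(Nw^q)+K/\ell^q\big),$$

which tends to zero.

For Newton-PGSS, apply this construction to its function $\zeta(t)$, and use the map

$$(x,\xi_1,\xi_2)\mapsto\big(F(x),\ \xi_1+\xi_2,\ -\xi_1\big)$$

on $\mathbb R^4$. Its Jacobian has the form (2), with $A=\operatorname{diag}(F',1)$ and $B=(0,0,1)^T$. The points $(x_j,0,0)$ form the required orbit. ∎

## 8. Conclusions

For deterministic, coordinate-independent one-point methods in dimension at least two, Lipschitz continuity of the Jacobian is the exact requirement for global convergence on all solvable monotone systems. When the Lipschitz constant is known, ASN converges globally, and a version tuned to the tolerance attains the optimal complexity in this class.

We have not optimized the constants or tested the method numerically. We also make no claim that the exponent $(\sqrt5-1)/2$ in Theorem 4 is sharp.
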